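# Beyond Affine Functions: What Code-independent Rules Can Extend Without Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Analogical inference labels a new item from three known ones. In the Boolean setting, it is error-free exactly for affine labeling functions. We determine what becomes possible when any fixed number of examples may be combined. We consider all rules that build a new item attribute by attribute, are independent of the coding of attribute values, and follow the examples when their labels agree. Over fixed finite attribute and label sets, we prove that such a rule can extend every sample of every function in a class without error if and only if each function in the class is determined by boundedly many polynomials of bounded degree modulo bounded primes. The bounds do not depend on the number of attributes, and are not explicit. The core of the result is an excluded-projection theorem: a Boolean function has this form as soon as neither the $r$-ary conjunction nor its negation can be obtained from it by substituting literals and constants, with bounds depending only on $r$.

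## 1 Introduction

A rule that adds labeled examples to a training set makes a bet on the unknown labeling function. For analogical proportions, the bet was identified by [Couceiro *et al.*, 2017]. The Boolean functions whose samples are always extended correctly, called Analogy Preserving (AP), are the affine ones. This holds for both the Standard and the Klein modelings of analogy.

That paper presents analogy as the third of a sequence of methods, which use one, two or three known examples. It also observes that affine functions are far from representative of real data. One is led to ask whether this limitation belongs to analogy or to error-free extension itself. Which functions could be reached with seven examples, or a hundred, and with the best possible way of combining their labels?

We answer this question for all rules that keep three features of analogy: they work componentwise, they are code independent, and they respect unanimous labels. For fixed finite attribute and label sets, we show that if such a rule uses $k$ examples and never errs on $f$, then

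$$f=\Phi(P_1,\dots,P_t),$$

where each $P_j$ is a polynomial modulo a prime $p_j$. The number $t$, the primes and the degrees are bounded in terms of $k$, whatever the number of attributes. Conversely, for any such bounds, a single rule is error-free on all the corresponding functions. No algebraic assumption is made on the rule, so modular arithmetic is forced by the absence of errors.

The theorem of [Couceiro *et al.*, 2017] can be read as a description of the Boolean functions that contain no binary conjunction, up to negations. Our proof describes those that contain no $r$-ary conjunction, for every $r$. Unlike in the binary case, no single field suffices.

Section 2 reviews earlier work. Section 3 defines extension rules and reduces their soundness to a forbidden pattern. Section 4 proves the characterization. Section 5 draws consequences for arbitrary extension methods and for the two modelings of analogy.

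## 2 Error-free Extension and Related Questions

Our problem meets three lines of research.

1. **Analogical classifiers.** The AP theorem was carried over to nominal attributes in [Couceiro *et al.*, 2020], and to other pairs of Boolean analogies in [Couceiro and Lehtonen, 2024]. Nearly affine functions were studied in [Couceiro *et al.*, 2018]; see [Cunha *et al.*, 2026] for a counterexample to the error bound stated there, and for continuous domains. All these results concern inference from three examples.

2. **Circuits and finite algebras.** [Barrington *et al.*, 1990] showed by a Ramsey argument that bounded-degree polynomials over a finite ring, and hence programs over a nilpotent group, cannot compute large conjunctions. Quantitative versions appear in [Tardos and Barrington, 1998]. This is the easy direction of our characterization, and we prove its converse. A finite Mal'cev algebra without large conjunction-like operations is known to split into factors of prime power order [Kearnes, 1999; Aichinger and Mudrinski, 2010]. That theory uses closure under composition and a Mal'cev operation, and we have neither.

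3. **Recurrence.** Dynamical systems that are recurrent along all cubes of some finite order have a nilpotent structure [Host *et al.*, 2010; Bergelson and Leibman, 2018; Glasner *et al.*, 2018]. These are the closest results in spirit. They use all cubes of the acting group. Our hypothesis only concerns cubes whose directions change disjoint sets of attributes, and Section 5.2 shows that this changes the answer.

The only deep result that we use is the structure theorem for distal flows, recalled in Section 4.3.

## 3 Rules for Sample Extension

Attributes take values in a finite set $X$ of size $q\ge2$, and labels in a finite set $Y$. The Boolean case is $X=Y=\mathbb B=\{0,1\}$. We write $[r]=\{1,\dots,r\}$.

### 3.1 Extension Rules

**Definition 1.** *An **extension rule** of arity $k\geq 1$ consists of a relation $R\subseteq X^{k+1}$ and a partial map $\rho:Y^k\to Y$ satisfying three axioms.*

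1. ***Code independence:** $R$ is preserved by the entrywise application of any map $X\to X$.*
2. ***Novelty:** for every $j\in[k]$, some $t\in R$ has $t_j\ne t_{k+1}$.*
3. ***Unanimity:** $\rho(y,\dots,y)=y$ for every $y\in Y$.*

When $X=\mathbb B$, the first axiom means that $R$ contains the two constant tuples and is closed under negation.

Let $f:X^m\to Y$ be known on a sample $S$, and let $x\notin S$. Suppose that $a^1,\dots,a^k\in S$ satisfy $(a^1_i,\dots,a^k_i,x_i)\in R$ for every attribute $i$. Then $\rho(f(a^1),\dots,f(a^k))$, if defined, is a **candidate** label for $x$. Every point with a candidate is added to the sample with its most frequent candidate. The rule is **sound** for $f$ if all the added labels are correct, for every $S$ and however ties are broken.

The Standard and Klein analogies are rules of arity 3, where $\rho$ solves the analogical equation on labels. Soundness is then the AP property.

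Each axiom is needed for our characterization. Without novelty, a rule could merely copy an example. Without unanimity, it could always abstain. Without code independence, it could label $x$ whenever $a\le x\le b$ and $f(a)=f(b)$, which is sound for all monotone functions.

**Problem 1.** *Describe the classes of functions for which some extension rule is sound.*

### 3.2 Cubes and Spikes

We identify $X$ with $\mathbb Z/q$ and allow an arbitrary set $I$ of attributes. Let $G$ be the group of finitely supported vectors in $X^I$, so that $G=X^m$ when $I=[m]$. The unit vectors are denoted $e_i$. **All functions on $G$ have finite range.**

A **cube** of order $r\geq 1$ is given by a root $x\in G$ and vectors $u_1,\dots,u_r\in G$ with pairwise disjoint supports. Its vertices are the points $x+u_J$ for $J\subseteq[r]$, where $u_J=\sum_{j\in J}u_j$. The cubes of order 2 are the Standard analogical proportions.

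**Definition 2.** *A cube is a **spike** of $f$ if $f$ takes one value on all the vertices with $J\neq\emptyset$, and another value at the root. The function $f$ is **$r$-flat** if it has no spike of order $r$, and **flat** if it is $r$-flat for some $r$. It is **$r$-recurrent** if every cube of order $r$ has a vertex with $J\ne\emptyset$ and $f(x+u_J)=f(x)$.*

An $r$-recurrent function is $r$-flat, and an $r$-flat function is $(r+1)$-flat.

A **projection** of a Boolean function is obtained by replacing each variable by a constant, a variable or a negated variable. A Boolean function is thus $r$-flat iff neither $x_1\wedge\dots\wedge x_r$ nor its negation is one of its projections. The 2-flat Boolean functions are the AP functions.

We use the finite unions theorem [Graham *et al.*, 1990]. For all $r,s$ there is $n=n(r,s)$ with the following property: in any $s$-coloring of the nonempty subsets of $[n]$, some $r$ disjoint nonempty sets have all their nonempty unions of one color.

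**Property 1.** *If $f_1,\dots,f_t$ are $r$-flat and the tuple $(f_1,\dots,f_t)$ takes at most $s$ values, then every function of this tuple is $n(r,s)$-recurrent.*

*Proof.* Given a cube of order $n(r,s)$, color $J$ by the value of the tuple at $x+u_J$. We obtain a cube of order $r$ rooted at $x$, on whose other vertices the tuple is constant. As no $f_j$ has a spike there, this constant is the value at $x$. □

**Property 2.** *An $n$-recurrent function attains each of its values within Hamming distance $n-1$ of any point $y$.*

*Proof.* Let $x$ be a point with the given value that is closest to $y$. If they differ on $n$ or more attributes, let $u_1,\dots,u_n$ each reset a different one of these to its value in $y$. Recurrence gives a closer point with the same value. □

### 3.3 Soundness and Flatness

**Proposition 1.** *(i) If a rule of arity $k$ is sound for $f$, then $f$ is $k$-flat.*

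*(ii) For every $r$, there is a rule all of whose candidates are correct, for every $m$ and every $r$-flat $f:X^m\to Y$.*

*Proof.* (i) For each $j\in[k]$, choose $t^j\in R$ with $t^j_j\ne t^j_{k+1}$. For $l\in[k]$, the set $J_l=\{j:t^j_l\ne t^j_{k+1}\}$ contains $l$. Given a spike $(x;u_1,\dots,u_k)$, put $a^l=x+u_{J_l}$.

If $i$ is in the support of $u_j$, then $(a^1_i,\dots,a^k_i,x_i)$ is the image of $t^j$ under the map sending $t^j_{k+1}$ to $x_i$ and every other value to $(x+u_j)_i$. For all other $i$, this tuple is constant. In both cases it lies in $R$. The sample $\{a^1,\dots,a^k\}$ carries a single label $c\ne f(x)$. Hence $x$ has candidates, and they are all wrong.

(ii) Let $n=n(r,|Y|^2)$. Let $R$ consist of the tuples $((x+u_J)_{J\ne\emptyset},x)$ given by the cubes of order $n$ in $X^1$. Such a tuple has, for some $j$, one value at the sets containing $j$ and one value elsewhere. So $R$ satisfies the first two axioms. Applied componentwise, it defines the cubes of order $n$ in $X^m$.

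Whenever a pattern of labels occurs on the non-root vertices of a cube of order $n$ for some $r$-flat function, let $\rho$ return the label of the root. To see that this is well defined, suppose that the pattern occurs both for $f$ on $X^m$ and for $f'$ on $X^{m'}$. Concatenate the two cubes in $X^{m+m'}$. By Property 1, the value of $(f,f')$ at the root recurs at another vertex, where its two components agree. So they agree at the root. Finally, constant functions are $r$-flat, which gives unanimity. □

It remains to describe the flat functions.

## 4 The Class of Flat Functions

### 4.1 Functions of Modular Polynomials

A function $P$ from $X^m$ to an abelian group is a **polynomial of degree at most $d$** if it is a sum of functions that each depend on at most $d$ attributes. Equivalently, its unique expansion in the monomials $\prod_{i\in E}[x_i=c_i]$, with all $c_i\neq0$, only uses sets with $|E|\le d$. Here $[x_i=c]$ denotes an indicator. For $X=\mathbb B$, this is the usual multilinear degree.

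**Definition 3.** *The **modular complexity** $\operatorname{mc}(f)$ is the least $C$ such that $f=\Phi(P_1,\dots,P_t)$ for some map $\Phi$, some $t\le C$, and polynomials $P_j:X^m\to\mathbb F_{p_j}$ of degree at most $C$, with primes $p_j\le C$.*

Write $\Delta_uP(x)=P(x+u)-P(x)$, and note that

$$\Delta_{u+v}P(x)=\Delta_uP(x+v)+\Delta_vP(x).\tag{1}$$

**Property 3.** *(i) A polynomial of degree at most $d$ is $(d+1)$-flat.*

*(ii) If $\deg P\le d$ with $d\ge1$, then $\Delta_{e_i}P=\sum_{b\in X}[x_i=b]P_b$, where $\deg P_b\le d-1$.*

*(iii) If $\deg\Delta_{e_i}P\le d$ for every $i$, then $\deg P\le d+1$.*

*Proof.* (i) On a cube of order $d+1$, each monomial misses the support of some $u_j$, so $\sum_J(-1)^{|J|}P(x+u_J)=0$. On a spike, this sum is the difference of the two values.

(ii) Let $x^{i\to b}$ be $x$ with attribute $i$ set to $b$. Take $P_b(x)=P(x^{i\to b+1})-P(x^{i\to b})$.

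(iii) The function $P(x^{i\to c})-P(x^{i\to0})=\sum_{b=0}^{c-1}\Delta_{e_i}P(x^{i\to b})$ has degree at most $d$. It consists of the terms of $P$ containing $[x_i=c]$, with that factor removed. □

Properties 1 and 3(i) give the direction that goes back to [Barrington *et al.*, 1990].

**Proposition 2.** *If $\operatorname{mc}(f)\le C$, then $f$ is $n(C+1,C^C)$-flat.*

The converse takes three steps. We first attach to the flat functions a group of symmetries, whose long commutators act trivially. We then use this group to turn a counterexample into one with values in a prime field, all of whose differences are functions of polynomials. Finally, we show that such a function is itself a function of polynomials.

### 4.2 Limits of Translates

For an ultrafilter $z$ on $G$, define

$$T_zf(x)=\lim_{w\to z}f(x+w).$$

This is the value taken by $f(x+w)$ on a set of $w$ belonging to $z$. The operator $T_z$ fixes constants, and commutes with translations and with pointwise operations. It preserves $r$-flatness, since $T_zf$ agrees with a translate of $f$ on any finite set.

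We recall two standard facts [Hindman and Strauss, 1998]. The ultrafilters form a compact semigroup $\beta G$, in which $z\mapsto z+z'$ is continuous and $T_{z+z'}=T_zT_{z'}$. Every nonempty closed subsemigroup contains an idempotent.

Call $z$ **vanishing** if $\{w:w_i=0\}\in z$ for every $i\in I$. This holds iff $T_z$ fixes every coordinate function $x\mapsto x_i$.

**Property 4.** *Let $z_1,\dots,z_n$ be vanishing. For $L\subseteq[n]$, let $T_L$ be the product of the $T_{z_l}$, $l\in L$, in increasing order. For every $f$ and $x$, there are $w_1,\dots,w_n$ with disjoint supports such that $f(x+w_L)=T_Lf(x)$ for all $L$.*

*Proof.* Choose $w_1,w_2,\dots$ in turn, so that after step $l$

$$T_Lf(x)=(T_{L\setminus[l]}f)(x+w_{L\cap[l]})\quad\text{for all }L.$$

At step $l$, each of these finitely many conditions holds for a set of $w_l$ belonging to $z_l$. So does the condition that $w_l$ is zero on the earlier supports. □

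Let $\Omega$ be the monoid of the operators $T_z$ restricted to flat functions. Let $\Omega_0$ consist of those that fix the coordinate functions. The first item below adapts the link between recurrence and distality in [Furstenberg, 1981, Theorem 9.11]. The last one adapts the commutator construction of [Barrington, 1989]. We write $[U,T]=UTU^{-1}T^{-1}$.

**Property 5.** *(i) $\Omega$ is a group.*

*(ii) If $A\subseteq G$ is nonempty and $1_A$ is flat, then finitely many translates of $A$ cover $G$.*

*(iii) If $f$ is $r$-flat and $T_1,\dots,T_r\in\Omega_0$, then $[\dots[[T_1,T_2],T_3],\dots,T_r]$ fixes $f$.*

*Proof.* (i) Let $e$ be an idempotent ultrafilter. Each $c=\lim_{w\to e}w_i$ satisfies $c=2c$, so $e$ is vanishing. Let $f$ be $r$-flat. Property 4, applied to $r$ copies of $e$, gives a cube rooted at $x$ whose other vertices all have the value $T_ef(x)$. Hence $T_ef=f$.

For any $z$, the closed subsemigroup $\beta G+z$ contains an idempotent $z'+z$, so $T_{z'}T_z$ is the identity. A monoid in which every element has a left inverse is a group.

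(ii) Otherwise, some ultrafilter $z$ contains the complements of all translates of $A$. Then $T_z1_A=0=T_z0$, contradicting (i).

(iii) The commutator $U$ is a word in the letters $T_j^{\pm1}$. It reduces to the identity if all the letters with any one index $j$ are deleted. Each letter comes from a vanishing ultrafilter, so Property 4 applies to the sequence of letters. Let $u_j$ be the sum of the $w_l$ over the positions occupied by $T_j^{\pm1}$. Then $f(x+u_J)=f(x)$ for $J\ne[r]$, while $f(x+u_{[r]})=Uf(x)$. If $Uf(x)\ne f(x)$, the root $x+u_{[r]}$ and the vectors $-u_j$ form a spike. □

An **algebra** will mean a translation-invariant Boolean algebra of subsets of $G$ with flat indicators. By Property 1, any family of flat functions generates an algebra. We write $f\in\mathcal B$ when all level sets of $f$ lie in $\mathcal B$. Such an $f$ is flat, again by Property 1.

Let $\operatorname{Gal}(\mathcal B)$ be the subgroup of $\Omega$ fixing every $f\in\mathcal B$. The following correspondence is an instance of the algebraic theory of [Ellis, 1969].

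**Property 6.** *(i) A flat function fixed by $\operatorname{Gal}(\mathcal B)$ belongs to $\mathcal B$.*

*(ii) Let $K$ be a finite field, and let $\sigma$ be a $K$-algebra automorphism of the ring of $K$-valued functions in $\mathcal B$. If $\sigma$ commutes with translations, it is the restriction of an element of $\Omega$.*

*Proof.* (i) Suppose that a level set $A$ of a flat function $h$ is not in $\mathcal B$. The sets $B\in\mathcal B$ with $A\cap B\in\mathcal B$ form a proper ideal. Take an ultrafilter of $\mathcal B$ disjoint from this ideal. Each of its members meets both $A$ and its complement. It therefore extends to ultrafilters $z,z'$ on $G$ with $A\in z$ and $A\notin z'$. Since $\mathcal B$ is translation invariant, $T_z$ and $T_{z'}$ agree on $\mathcal B$. But $T_zh(0)\ne T_{z'}h(0)$. Thus $T_{z'}^{-1}T_z$ lies in $\operatorname{Gal}(\mathcal B)$ and moves $h$.

(ii) The sets $B\in\mathcal B$ with $(\sigma1_B)(0)=1$ form an ultrafilter of $\mathcal B$. Extend it to an ultrafilter $z$ on $G$. By linearity, $T_zb(0)=\sigma b(0)$ for every $K$-valued $b\in\mathcal B$. Applying this to the translates of $b$ gives $T_zb=\sigma b$. □

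### 4.3 Finding a Function with Values in a Prime Field

A **flow** is a compact Hausdorff space on which $G$ acts by homeomorphisms. It is **minimal** if every orbit is dense. It is **distal** if the orbit closure of a pair of distinct points never meets the diagonal. A **factor map** is a continuous surjection commuting with the action. A factor map is **equicontinuous** if, for every neighborhood $N$ of the diagonal, there is another one $N'$ such that any pair in $N'$ lying in a common fiber has its whole orbit in $N$.

**Structure theorem for distal flows** ([Furstenberg, 1963]; without metrizability, [Ellis, 1978]; see also [Auslander, 1988]). *A minimal distal flow $Z$ has a tower of factors $(Z_\alpha)_{\alpha\le\eta}$, indexed by ordinals, such that $Z_0$ is a point, $Z_\eta=Z$, each map $Z_{\alpha+1}\to Z_\alpha$ is equicontinuous, and $Z_\alpha$ is the inverse limit of its predecessors when $\alpha$ is a limit ordinal. Moreover, every factor map between minimal distal flows is open.*

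**Property 7.** *If $\mathcal B\subsetneq\mathcal A$ are algebras, some $h\in\mathcal A\setminus\mathcal B$ has a finite orbit under $\operatorname{Gal}(\mathcal B)$.*

*Proof.* Let $Z$ be the Stone space of $\mathcal A$, that is, the space of its ultrafilters. This flow is minimal by Property 5(ii).

To see that it is distal, suppose that the orbit closure of $(\zeta,\zeta')$ meets the diagonal. Then $\lim_{w\to z}(w+\zeta)=\lim_{w\to z}(w+\zeta')$ for some $z\in\beta G$. If $y,y'\in\beta G$ extend $\zeta,\zeta'$, this says that $T_zT_y$ and $T_zT_{y'}$ agree on $\mathcal A$. Cancelling $T_z$ gives $\zeta=\zeta'$.

Consider the tower given by the structure theorem. As $Z\to Z_\alpha$ is open and closed, $Z_\alpha$ has a base of clopen sets. It is therefore the Stone space of an algebra $\mathcal A_\alpha\subseteq\mathcal A$. At a limit ordinal, $\mathcal A_\alpha$ is the union of its predecessors. So there is $\alpha$ with $\mathcal A_\alpha\subseteq\mathcal B$ and an indicator $h\in\mathcal A_{\alpha+1}\setminus\mathcal B$.

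View $h$ as a continuous function on $Z_{\alpha+1}$, and put $h_\zeta(x)=h(x+\zeta)$. By equicontinuity, $\zeta\mapsto h_\zeta$ is locally constant on each fiber of $Z_{\alpha+1}\to Z_\alpha$. By compactness, it takes finitely many values on that fiber. If $T_z\in\operatorname{Gal}(\mathcal B)$, then $z$ agrees on $\mathcal A_\alpha$ with the principal ultrafilter at $0$. Hence $T_zh=h_\zeta$ for a point $\zeta$ in one fixed fiber. □

**Property 8.** *Let $\mathcal B\subsetneq\mathcal A$ be algebras containing the coordinate functions. There are a prime $p$ and a function $g:G\to\mathbb F_p$ such that $g\in\mathcal A\setminus\mathcal B$ and $\Delta_ug\in\mathcal B$ for every $u\in G$.*

*Proof.* Let $H=\operatorname{Gal}(\mathcal B)\subseteq\Omega_0$, and let $O$ be the finite orbit of the function $h$ from Property 7. We have $|O|\geq2$ by Property 6(i). All members of $O$ are $r$-flat for the same $r$. By Property 5(iii), the finite permutation group induced by $H$ on $O$ is nilpotent.

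In this group, the stabilizer of $h$ lies in a maximal subgroup, which is normal and of prime index $p$. We obtain a surjective homomorphism $\chi:H\to(\mathbb F_p,+)$ that is zero on the stabilizer of $h$. Define $\ell:O\to\mathbb F_p$ by $\ell(Th)=\chi(T)$.

Apply Property 5(ii) to the sets where two members of $O$ differ. It gives a finite $E\subseteq G$ such that, for every $x$, the vectors $(h'(x+u))_{u\in E}$, $h'\in O$, are pairwise distinct. Put $g(x)=\ell(h')$, where $h'$ has the lexicographically least vector at $x$. This is a pointwise function of finitely many flat functions, so it is flat.

An element $T\in H$ commutes with translations and pointwise operations. Hence $Tg(x)=\ell(h')$, where now $Th'$ has the least vector at $x$. This gives

$$Tg=g-\chi(T).$$

Since $\chi\ne0$, we have $g\notin\mathcal B$. Each $\Delta_ug$ is fixed by $H$, so it lies in $\mathcal B$. Finally, $\operatorname{Gal}(\mathcal A)\subseteq H$ fixes $h$, so it fixes $g$, and $g\in\mathcal A$. □

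### 4.4 Letting the Number of Attributes Grow

We now specialize $I$. Fix positive integers $m_n$ and a nonprincipal ultrafilter on $\mathbb N$, to which "almost all $n$" will refer. Let $I$ be the set of sequences $(i_n)$ with $i_n\in[m_n]$, two sequences being identified when they agree for almost all $n$.

A vector $x=\sum_i x_ie_i\in G$ gives vectors $x^{(n)}=\sum_i x_ie_{i_n}\in X^{m_n}$, well defined for almost all $n$. This correspondence respects sums and disjointness of supports. Every sequence of vectors whose supports have bounded size arises in this way, for almost all $n$.

A sequence of functions $g_n$ on $X^{m_n}$ is **admissible** if they take values in a common finite set and are $r$-flat for a common $r$. Its **limit** $g$ is defined by $g(x)=g_n(x^{(n)})$ for almost all $n$. The limit is $r$-flat. By Property 1, limits are closed under translations and pointwise operations, so they are the functions belonging to an algebra $\mathcal A$.

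**Property 9.** *Two admissible sequences with the same limit are equal for almost all $n$.*

*Proof.* Otherwise they differ for almost all $n$. By Properties 1 and 2, they then differ at vectors whose supports have bounded size. These vectors define a point of $G$ at which the limits differ. □

A **limit polynomial** is the limit of polynomials of bounded degree with values in a fixed finite abelian group. It has degree at most $d$ if these polynomials can be chosen so. Let $\mathcal P\subseteq\mathcal A$ be the algebra generated by all limit polynomials over prime fields. It contains the coordinate functions. Its functions are the limits of sequences of bounded modular complexity.

Fix a prime $p$ and a squarefree integer $M>1$ not divisible by $p$. Let $K$ be a finite field of characteristic $p$ containing a primitive $M$-th root of unity $\omega$. For $d\ge0$, let $\mathcal Q_d$ be the algebra generated by:

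- the limit polynomials over $\mathbb F_p$, of all degrees;
- the limit polynomials over $\mathbb Z/M$ of degree at most $d$.

Each $\mathcal Q_d$ contains the coordinate functions, and $\mathcal Q_d\subseteq\mathcal P$ by the Chinese remainder theorem. The next property eliminates the primes other than $p$, one degree at a time.

**Property 10.** *Let $d\ge1$, and let $g:G\to K$ be flat, with $\Delta_ug\in\mathcal Q_d$ for all $u$. There is a $K$-valued $h\in\mathcal Q_d$ such that $\Delta_u(g-h)\in\mathcal Q_{d-1}$ for all $u$.*

*Proof.* Let $V$ and $V'$ be the rings of $K$-valued functions in $\mathcal Q_{d-1}$ and $\mathcal Q_d$. Let $\Gamma$ be the multiplicative group of the functions $\omega^Q$, where $Q$ is a limit polynomial over $\mathbb Z/M$ of degree at most $d$. Put $\bar\Gamma=\Gamma/(\Gamma\cap V)$. For a class $\gamma\in\bar\Gamma$ with representative $\varphi$, put $V_\gamma=V\varphi$.

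By Property 3(ii) and (1), every $\Delta_uQ$ lies in $\mathcal Q_{d-1}$. Thus each $V_\gamma$ is translation invariant.

**Step 1: $V'=\bigoplus_{\gamma\in\bar\Gamma}V_\gamma$.** The sum of the $V_\gamma$ is a subring of $V'$. It contains $V$ and the indicators $[Q=c]=M^{-1}\sum_{j=0}^{M-1}\omega^{j(Q-c)}$, so it equals $V'$.

Directness follows by an argument familiar from difference Galois theory [van der Put and Singer, 1997]. Take a shortest relation $\sum_{j=1}^t a_j\varphi_j=0$, with nonzero $a_j\in V$ and with the $\varphi_j$ in distinct classes. We may assume that $\varphi_1=1$. Consider all relations $\sum_j b_j\varphi_j=0$ with $b_j\in V$. Their first coefficients form a translation-invariant ideal of $V$. This ideal contains $a_1^{|K|-1}$, the indicator of a nonempty set, so it contains $1$ by Property 5(ii).

Choose a relation with $b_1=1$. Subtracting any translate of it gives a shorter relation, all of whose terms must be zero. So each $b_j\varphi_j$ is constant. Since their sum is zero, one of them with $j>1$ is a nonzero constant. Then $\varphi_j\in V$, a contradiction.

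We write $v_\gamma$ for the component of $v\in V'$ in $V_\gamma$. Taking components commutes with every $\Delta_u$.

**Step 2: eigenfunctions.** Let $s:\bar\Gamma\to\langle\omega\rangle$ be a homomorphism. Multiplication by $s(\gamma)$ on each $V_\gamma$ defines an automorphism of $V'$ that commutes with translations and fixes $V$. By Property 6(ii), it extends to some $T\in\Omega_0$.

As $T^M$ fixes every $\Delta_ug$, the function $T^Mg-g$ is constant. Replace $T$ by $T^a$, where $a>0$, $a\equiv0\pmod p$ and $a\equiv1\pmod M$. This leaves the action on $V'$ unchanged and ensures that $T^Mg=g$. For $\lambda\in\langle\omega\rangle$, put

$$g^{(\lambda)}=M^{-1}\sum_{j=0}^{M-1}\lambda^{-j}T^jg.$$

This function is flat, and

$$Tg^{(\lambda)}=\lambda g^{(\lambda)},\qquad \Delta_ug^{(\lambda)}=\sum_{\gamma:\,s(\gamma)=\lambda}(\Delta_ug)_\gamma.\tag{2}$$

**Step 3: $g^{(\lambda)}\in V'$ when $\lambda\ne1$.** Let $U\in\operatorname{Gal}(\mathcal Q_d)\subseteq\Omega_0$. It fixes all the differences of $g^{(\lambda)}$, so $Ug^{(\lambda)}=g^{(\lambda)}+c$ for a constant $c$. Using (2), we get

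$$[U,T]\,g^{(\lambda)}=g^{(\lambda)}+(1-\lambda^{-1})c.$$

Each further commutator with $T$ multiplies the added constant by $1-\lambda^{-1}\ne0$. Property 5(iii) therefore forces $c=0$, and Property 6(i) gives $g^{(\lambda)}\in V'$.

**Step 4: finitely many components occur.** Let $\Lambda$ be the set of $\gamma\ne1$ such that $(\Delta_ug)_\gamma\ne0$ for some $u$. If $s(\gamma)=\lambda\ne1$, then (2) and Step 3 give

$$(\Delta_ug)_\gamma=\Delta_u\big((g^{(\lambda)})_\gamma\big)\quad\text{for all }u.\tag{3}$$

Each of the finitely many functions $g^{(\lambda)}$, $\lambda\ne1$, has finitely many nonzero components. So, for every $s$, only finitely many $\gamma\in\Lambda$ satisfy $s(\gamma)\ne1$.

The exponent of $\bar\Gamma$ divides the squarefree number $M$, so $\bar\Gamma$ is a direct sum of cyclic groups of prime order. Suppose that $\Lambda$ contains distinct elements $\gamma_1,\gamma_2,\dots$ Choose $s$ uniformly and independently on the countably many summands involved, and trivially on the others. Each event $s(\gamma_j)\ne1$ has probability at least $1/2$. By Fatou's lemma, infinitely many of them occur with probability at least $1/2$. This is a contradiction, so $\Lambda$ is finite.

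For each $\gamma\in\Lambda$, choose an $s$ with $s(\gamma)\ne1$. Then (3) provides $h_\gamma\in V_\gamma$ with $(\Delta_ug)_\gamma=\Delta_uh_\gamma$ for all $u$. For $h=\sum_{\gamma\in\Lambda}h_\gamma$, we obtain $\Delta_u(g-h)=(\Delta_ug)_1\in V$. □

### 4.5 A Complete Description of Flat Functions

**Proposition 3 (main result).** *For all finite $X,Y$ and every $r$, there is a constant $C$ such that, for every $m$, every $r$-flat function $f:X^m\to Y$ has $\operatorname{mc}(f)\le C$.*

*Proof.* Otherwise there are $r$-flat functions $f_n:X^{m_n}\to Y$ with $\operatorname{mc}(f_n)>n$. Use these $m_n$ in Section 4.4. By Property 9, the limit of $(f_n)$ is not in $\mathcal P$. Thus $\mathcal P\subsetneq\mathcal A$, and Property 8 gives a prime $p$ and an $\mathbb F_p$-valued $g\in\mathcal A\setminus\mathcal P$ whose differences all lie in $\mathcal P$.

We first bound these differences uniformly. Write $g$ as the limit of an admissible sequence $(g_n)$. Choose $i_n\in[m_n]$ maximizing $\operatorname{mc}(\Delta_{e_{i_n}}g_n)$, and let $i=(i_n)\in I$. Since $\Delta_{e_i}g\in\mathcal P$, Property 9 shows that these maxima are at most some $D\ge3$ for almost all $n$.

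Let $M$ be the product of the primes at most $D$ other than $p$. There are finitely many choices for the primes and the outer map in a representation of complexity at most $D$. For each $j\in I$, one choice therefore serves for $\Delta_{e_{j_n}}g_n$ for almost all $n$. Hence $\Delta_{e_j}g\in\mathcal Q_D$. By (1), $\Delta_ug\in\mathcal Q_D$ for every $u\in G$.

Applying Property 10 successively for $d=D,\dots,1$, we find a $K$-valued $h\in\mathcal P$ such that $g'=g-h$ has all its differences in $\mathcal Q_0$. Every map $\mathbb F_p^t\to K$ is a polynomial, so every $K$-valued function in $\mathcal Q_0$ is a limit polynomial.

Since $g'\in\mathcal A$, it is the limit of an admissible sequence $(g'_n)$. Now choose $i_n$ maximizing $\deg\Delta_{e_{i_n}}g'_n$. As before, Property 9 shows that these maxima are bounded for almost all $n$. By Property 3(iii), $g'$ is a limit polynomial. So are its coordinates in an $\mathbb F_p$-basis of $K$, whence $g'\in\mathcal P$. Then $g=g'+h\in\mathcal P$, a contradiction. □

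Together, Propositions 1, 2 and 3 solve Problem 1.

**Proposition 4.** *Let $\mathcal K$ be a class of functions $X^m\to Y$, with $X,Y$ fixed and finite and $m$ arbitrary. Some extension rule is sound for every member of $\mathcal K$ if and only if the modular complexity is bounded on $\mathcal K$. For a rule of arity $k$, the bound depends only on $k$, $|X|$ and $|Y|$.*

## 5 Consequences in the Boolean Setting

In this section, $X=Y=\mathbb B$.

### 5.1 Arbitrary Extension Methods

For a class $\mathcal K$ closed under projections, the axioms of Definition 1 can be dropped. Say that a labeled sample **forces** the label of $x$ if all the $m$-ary members of $\mathcal K$ consistent with the sample agree at $x$. A method that never errs on $\mathcal K$, whatever its form, can only output forced labels.

**Proposition 5.** *Let $\mathcal K$ be a class of Boolean functions closed under projections.*

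*(i) If $\operatorname{mc}$ is bounded on $\mathcal K$, then for every $m$-ary member, polynomially many (in $m$) independent uniform examples force all labels with probability at least $1-e^{-m}$.*

*(ii) Otherwise, for every $m$, there is an $m$-ary member none of whose samples forces a single new label.*

*Proof.* (i) By Proposition 2 and Property 1, all pairs of $m$-ary members are $n$-recurrent for some $n$ independent of $m$. Let $B\le(m+1)^{n-1}$ be the size of a Hamming ball of radius $n-1$. By Property 2, two distinct members differ somewhere in every such ball. So there are at most $2^B$ members of arity $m$, and any two differ on at least a fraction $1/B$ of the points. After $B(B+m)$ examples, a wrong member remains consistent with probability at most $2^Be^{-(B+m)}\le e^{-m}$.

(ii) By Proposition 3, some member has a spike of order $m$. Its $m$-ary projections include a constant function and each of the $2^m$ functions that differ from this constant at one point. No sample of the constant function forces a label outside itself. □

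### 5.2 The Standard and Klein Modelings

The two modelings have the same AP functions. They separate once more examples are allowed.

Consider the cubes of order 3, which extend the Standard modeling. From the seven labels $y_J$, predict $\sum_{J\ne\emptyset}(-1)^{|J|+1}y_J$ modulo 3, whenever this value is 0 or 1. By the proof of Property 3(i), this rule is sound for all Boolean functions of degree at most 2 over $\mathbb F_3$. One of them is

$$\mathrm{MOD}_3(x)=1-(x_1+\dots+x_m)^2 \pmod 3.$$

Its degree over $\mathbb F_2$ is at least $m-1$. Indeed, the coefficient of a monomial of degree $s$ is the parity of $\sum_{3\mid j}\binom sj=(2^s+2\cos(s\pi/3))/3$, which is odd when $3\nmid s$.

The parity function has full degree in every odd characteristic. Its conjunction with $\mathrm{MOD}_3$, on separate variables, thus has modular complexity at most 3 and unbounded degree over every prime field. Several primes are really needed in Proposition 3.

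The Klein relation is closed under addition modulo 2. This feature alone excludes the odd primes, at every arity.

**Proposition 6.** *For every $k$ there is $D$ with the following property. If a rule of arity $k$ has its relation $R$ closed under addition modulo 2, then every function for which it is sound has degree at most $D$ over $\mathbb F_2$.*

*Proof.* Let the rule be sound for $f:\mathbb B^m\to\mathbb B$. Put $F(y^1,\dots,y^N)=f(y^1+\dots+y^N)$, where the rows $y^l$ lie in $\mathbb B^m$. If $F$ had a spike of order $k$, the proof of Proposition 1(i) would give $k$ equally labeled points, componentwise related by $R$ to a point with the other label. Summing the rows preserves $R$ and would contradict soundness for $f$. So $F$ is $k$-flat. Write $F=\Phi(P_1,\dots,P_t)$ with complexity at most $C$, where $C\ge3$ depends only on $k$.

For a set $E$ of rows with $1\le|E|\le C$, let $P_{j,E}$ be the sum of the terms of $P_j$ involving exactly the rows in $E$. Color $E$ by the functions $x\mapsto P_{j,E}(x,\dots,x)$, $j\in[t]$. The number of colors is bounded independently of $N$.

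Let $L$ be the product of $p^C$ over the odd primes $p\le C$. For large $N$, Ramsey's theorem gives $L$ rows within which the color of $E$ depends only on $s=|E|$. Call this color $(P_{j,s})_j$. Let $y(x)$ have these rows equal to $x$ and the others equal to zero. Then

$$P_j(y(x))=P_j(0)+\sum_{s=1}^C\binom Ls P_{j,s}(x).$$

If $p_j$ is odd, it divides all these binomial coefficients, so $P_j(y(x))$ is constant. As $L$ is odd, $f(x)=F(y(x))$. Hence $f$ is a function of at most $C$ polynomials of degree at most $C$ over $\mathbb F_2$, and $D=C^2$ suffices. □

## 6 Conclusion and Future Works

We have identified the classes of functions whose samples can be extended without error by a componentwise, code-independent rule that respects unanimous labels. Over fixed finite attribute and label sets, they are the classes of bounded modular complexity. Affine functions form the first nontrivial level of this hierarchy. At higher levels, rules built on the Standard modeling reach every prime, while rules whose relation is linear, like Klein's, remain confined to characteristic 2.

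Three questions are left open. First, the proof uses compactness and gives no explicit value for the constant in Proposition 3. Second, we do not know whether polynomials of degree at most $r-1$ suffice for $r$-flat functions when composite moduli are allowed. Third, our results concern exact soundness. One would like to know whether a rule that rarely errs forces the labeling function to be close to one of bounded modular complexity.
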